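# The Shapley Value in Knapsack Budgeted Games without Counting Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhagat, Kim, Muthukrishnan and Weinsberg showed that the Shapley value of an agent in a knapsack budgeted game with integer data can be computed with $O(L(W+1)^{L+1}n^2)$ arithmetic operations. Here $n$ is the number of agents, $L$ is the bin size, and $W$ bounds the value of a coalition. Their proof partitions the coalitions and counts each part. We give a shorter proof that integrates a single two-term recurrence and saves a factor of $W+1$. The same argument covers their results on greedy games and on finite-state value functions, whether or not the order of the agents matters. We also give an independent proof, based on an exchange property of the knapsack problem, which yields the further bound $O(n+L^3(W+1)^{L+1})$.

## 1 Introduction

The Shapley value [13] pays each agent of a cooperative game its expected marginal contribution when the agents arrive in random order. The definition involves exponentially many coalitions, so an efficient algorithm must use the structure of the game. A traditional method, going back to Mann and Shapley's work on weighted voting [8], is to sort the coalitions into classes and compute the size of each class.

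Bhagat, Kim, Muthukrishnan and Weinsberg [2] introduced *knapsack budgeted games*, in which a coalition is worth the best packing of its members into a bin. Their main theorem [2, Theorem 2] follows the counting method. Coalitions are classified by their size and by the final array of Bellman's knapsack algorithm [1]. A second dynamic program counts the classes, and a regrouping lemma combines the counts with the factorial coefficients of Shapley's formula. We know of no other published proof of their bound.

Related work treats general representations. Shapley-type scores can be computed in polynomial time for deterministic decomposable circuits (see [5, 6]) and for weighted automata [9]. Owen [11] expressed the Shapley value as an integral, which is particularly effective when the integrand factors, as in product games [10]. Cabello and Chan [3] compute Shapley values of geometric games from the small subsets that determine a coalition's value.

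**Our Contributions.** Throughout, lengths and weights are integers and arithmetic has unit cost.

- We give a short, self-contained proof of the main theorem of [2] (Section 4.1). It needs no partition of the coalitions, no regrouping lemma and no factorial coefficients. Its ingredients are classical: we keep the state space of [2] and combine it with Owen's integral.
- We give a second proof that has no table over agents or coalition sizes (Section 4.2). It is longer than the first, and to our knowledge it is a new argument. It replaces the factor $n^2$ by an additive term $n$, at the cost of a factor $L^2$.
- We show that the first proof applies unchanged to value functions computed in one pass with finitely many states (Section 5). This removes the separate order-specific case of [2, Theorem 5], which squares the number of states. It also removes the three-case analysis of the greedy game in [2, Theorem 4].

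## 2 Preliminaries

A *cooperative game* consists of a set of agents $N=\{1,\dots,n\}$ and a value function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $S+j$ for $S\cup\{j\}$. The *marginal contribution* of agent $i$ to $S\subseteq N\setminus\{i\}$ is $m_i(S)=v(S+i)-v(S)$. If $P$ is the set of agents preceding $i$ in a uniformly random order of $N$, the *Shapley value* of $i$ is

$$\phi_i=\mathbb E\,[m_i(P)].$$

Running times count arithmetic operations and table accesses. The same convention underlies the bounds of [2], whose algorithm handles counts exponential in $n$.

## 3 Knapsack Budgeted Games

A knapsack budgeted game has an integer bin size $L\ge1$. Each agent $j$ has an integer length $1\le l_j\le L$ and an integer weight $w_j\ge0$. For $0\le b\le L$, let

$$v_b(S)=\max\Big\{\sum_{j\in T}w_j:\ T\subseteq S,\ \sum_{j\in T}l_j\le b\Big\}.$$

The value function is $v=v_L$. All these values are at most $W=\lceil L\max_j w_j/l_j\rceil$. In [2], $L$ and $W$ are called $l_{\rm bin}$ and $w_{\max}$.

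The *profile* of $S$ is $V(S)=(v_0(S),\dots,v_L(S))$. It lies in $X=\{0\}\times\{0,\dots,W\}^L$, and $V(\emptyset)=\mathbf 0$. A packing either omits a new agent $j\notin S$ or uses it, which gives Bellman's rule

$$v_b(S+j)=\max\{v_b(S),\ w_j+v_{b-l_j}(S)\}.\tag{1}$$

The second term is omitted when $l_j>b$. Let $U_j:X\to X$ apply this rule to an arbitrary vector, capping the entries at $W$. Then $U_j$ takes $O(L)$ time, and $V(S+j)=U_jV(S)$ for $j\notin S$.

## 4 The Shapley Value in Knapsack Budgeted Games

The two subsections are independent, and each proves the bound of [2, Theorem 2] in full.

### 4.1 Exact Computation

**Theorem 1.** *In a knapsack budgeted game, the Shapley value of an agent can be computed in time $O((W+1)^L\,n(n+L))$, and hence in time $O(L(W+1)^{L+1}n^2)$.*

Once the arrival time of agent $i$ is fixed, the other agents precede it independently. We can therefore average over them one at a time.

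*Proof.* Generate the random order from independent uniform arrival times in $[0,1]$. Given that $i$ arrives at time $p$, each other agent precedes it independently with probability $p$. Hence

$$\phi_i=\int_0^1\sum_{S\subseteq N\setminus\{i\}}p^{|S|}(1-p)^{n-1-|S|}\big(v(S+i)-v(S)\big)\,dp.\tag{2}$$

For $x\in X$, set $f_n(x)=x_L$, and for $j=n,\dots,1$ set

$$f_{j-1}(x)=\begin{cases}p\,f_j(U_jx)+(1-p)\,f_j(x)&\text{if }j\ne i,\\ f_j(U_jx)-f_j(x)&\text{if }j=i.\end{cases}\tag{3}$$

Expanding $f_0(\mathbf 0)$ gives one term for each set $T$ of indices at which $U_j$ is applied. That term is $f_n(V(T))=v(T)$, multiplied by $p$ or $1-p$ for each $j\ne i$ and by $+1$ or $-1$ for $i$, according as the agent is in $T$ or not. So $f_0(\mathbf 0)$ is the integrand of (2).

Each of the $n(W+1)^L$ entries defined by (3) is a polynomial in $p$ of degree less than $n$. It takes $O(L)$ time to find $U_jx$ and $O(n)$ time to combine the coefficients. Finally, if $f_0(\mathbf 0)=\sum_k a_kp^k$, then $\phi_i=\sum_k a_k/(k+1)$. ∎

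Identity (2) is Owen's formula [11]. The powers of $p$ take over the role that coalition sizes play in [2]. All coefficients in (3) are integers of absolute value at most $3^nW$, so they have polynomial bit length.

### 4.2 Exact Computation for Many Agents

The factor $n^2$ above comes from the index $j$ and the degree in $p$. Both disappear if we condition on who arrives next.

**Theorem 2.** *In a knapsack budgeted game, the Shapley value of an agent can be computed in time*

$$O\big(\min\{L(W+1)^Ln^2,\ \ n+L^3(W+1)^{L+1}\}\big).$$

Call $(l_j,w_j)$ the *type* of agent $j$. It is standard that optimal packings may be taken to use the heaviest agents of each length (see, e.g., [4]), which leaves $O(L\log L)$ relevant agents. The next lemma shows that $L$ agents suffice, and that their types can be recorded by rearranging the profile.

**Lemma 1.** *Given $S\subseteq N$, one can compute in time $O(L(|S|+1))$ a set $K(S)\subseteq S$ and a word $\sigma(S)\in\{0,\dots,W\}^L$ such that:*

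1. *$|K(S)|\le L$ and $V(K(S))=V(S)$;*
2. *$\sigma(S)$ determines the multiset of types in $K(S)$.*

*Proof.* Compute $V(S)$, and start with $K=\emptyset$ and the empty word. We run rounds $b=1,\dots,L$, maintaining that $v_c(K)=v_c(S)$ for all $c<b$ when round $b$ begins.

If $v_b(K)=v_b(S)$, append the letter $v_b(S)$ to the word. Otherwise, a packing attaining $v_b(S)$ contains some $j\notin K$, and

$$v_b(S)\le w_j+v_{b-l_j}(S)=w_j+v_{b-l_j}(K)\le v_b(K+j)\le v_b(S).$$

So some $j\in S\setminus K$ with $l_j\le b$ satisfies

$$w_j=v_b(S)-v_{b-l_j}(K).\tag{4}$$

Add any such $j$ to $K$, and insert the letter $v_b(S)$ so that it occupies position $l_j$ of the word. By (1), the invariant is maintained. Taking $K(S)$ and $\sigma(S)$ to be the final set and word proves the first claim.

The letters are produced in nondecreasing order. In a round that adds an agent, the new letter exceeds all earlier ones, since before the addition $v_b(S)>v_b(K)\ge v_{b-1}(S)$. Thus the newest letter is always the rightmost maximum. Deleting rightmost maxima one by one recovers the letter and the position of every round.

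Now replay the rounds. Comparing the letter of round $b$ with $v_b(K)$ tells us whether an agent was added. If so, the position gives its length and (4) gives its weight. This proves the second claim.

At most $\min\{L,|S|\}$ rounds add an agent. Each takes $O(|S|+L)$ time to find $j$ and update $V(K)$ and the word. The other rounds take constant time. ∎

For example, let $L=4$. Three agents of type $(1,1)$ give the word $3213$. Two agents of types $(1,1)$ and $(2,2)$ have the same profile but give the word $1233$.

*Proof (of Theorem 2).* For $S\subseteq N\setminus\{i\}$, let $F(S)=\mathbb E[m_i(S\cup P)]$, so that $\phi_i=F(\emptyset)$. We first observe that

$$K\subseteq S\ \text{ and }\ V(K)=V(S)\quad\Longrightarrow\quad F(K)=F(S).\tag{5}$$

Indeed, $K\cup(P\cap S)$ lies between $K$ and $S$, so it has the same profile as $S$. By (1), the two profiles stay equal when we add the agents of $P\setminus S$ and then $i$. Hence $m_i(K\cup P)=m_i(S\cup P)$.

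By symmetry, $F(K)$ depends only on the multiset of types in $K$. With (5) and Lemma 1, this shows that $F(S)$ depends only on $\sigma(S)$.

Next, condition on the first agent outside $S$ to arrive. If it is $i$, then $S\cup P=S$. If it is $j\ne i$, then $j\in P$ and the agents outside $S+j$ are still in uniformly random order. Therefore

$$(n-|S|)\,F(S)=m_i(S)+\sum_{j\notin S+i}F(S+j).$$

Let $R(S)$ consist of those $j\notin S+i$ with $V(S+j)\ne V(S)$. By (5), every other term of the sum equals $F(S)$. Cancelling these terms leaves

$$F(S)=\frac{m_i(S)+\sum_{j\in R(S)}F(S+j)}{1+|R(S)|}.\tag{6}$$

To evaluate $F(S)$, look up $\sigma(S)$ in a table. If there is no entry, apply (6) to $K(S)$ recursively and store the result. Each nested call increases some coordinate of the profile and decreases none. Since a word determines its profile, the recursion terminates and expands each of the $(W+1)^L$ words at most once.

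Let $\tau$ be the number of distinct types. We tally the agents by type in time $O(n+L(W+1))$. Agents of equal type give equal terms in (6), so one expansion needs at most $\tau$ calls, each on at most $\min\{n,L+1\}$ agents. The total time is thus

$$O\big(n+\tau L\min\{n,L\}(W+1)^L\big).$$

The two bounds follow from $\tau\le n$ and $\tau\le L(W+1)$. ∎

Every stored value is a multiple of $1/n!$ in $[0,W]$, so bit lengths are again polynomial.

## 5 Generalizations

The proof of Theorem 1 uses only the fact that $v(S)$ is obtained by updating a state once for each member of $S$. The updates need not commute, because (3) treats agent $i$ at its own place in the order.

**Theorem 3.** *Let $X=\{1,\dots,M\}$ and $x^0\in X$. Let $U_1,\dots,U_n:X\to X$ each be computable in time $t_U$, and let $g:X\to\mathbb R$ be computable in time $t_g$. Suppose that*

$$v(\{j_1,\dots,j_s\})=g(U_{j_s}\cdots U_{j_1}x^0)\qquad\text{whenever }j_1<\dots<j_s.$$

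*Then the Shapley value of an agent can be computed in time $O(M(t_g+nt_U+n^2))$.*

*Proof.* Run (3) from $f_n=g$. The expansion of $f_0(x^0)$ applies the chosen updates in increasing order of index, so it is the integrand of (2). Initialization takes $O(Mt_g)$ time, and each of the other $nM$ entries takes $O(t_U+n)$ time. ∎

After any setup computation, this covers both cases of [2, Theorem 5]. In the order-specific case it improves the dependence on the number of states from $M^2$ to $M$.

In the *greedy knapsack budgeted game* of [2], the agents are ordered by nonincreasing $w_j/l_j$, with ties broken in a fixed way. The value of $S$ is the larger of two numbers: the weight of the longest prefix of $S$ that fits in the bin, and the largest single weight in $S$. The bound in [2, Theorem 4] is $O(L^5W^5n^8)$.

**Corollary 1.** *In a greedy knapsack budgeted game, the Shapley value of an agent can be computed in time $O(L(W+1)^2n^2)$.*

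*Proof.* Number the agents in the greedy order. Use states $(a,u,h)\in\{0,\dots,L+1\}\times\{0,\dots,W\}^2$, starting from $(0,0,0)$. Agent $j$ first replaces $u$ by $\min\{u+w_j,W\}$ if $a+l_j\le L$. In either case, it then replaces $a$ by $\min\{a+l_j,L+1\}$ and $h$ by $\max\{h,w_j\}$.

Once an agent fails to fit, $a=L+1$ and no later agent is packed. Hence the value of the coalition is $\max\{u,h\}$. Apply Theorem 3 with $M=(L+2)(W+1)^2$ and constant $t_U$ and $t_g$. ∎

## 6 Further Discussion

We derived the main theorem of [2] directly from the random order in two ways. Conditioning on the arrival time of one agent gives the shorter proof, which extends to all one-pass value functions with finitely many states. Conditioning on the next arrival uses the knapsack structure through Lemma 1, and takes a number of operations linear in $n$ for fixed $L$ and $W$.

Both bounds for knapsack budgeted games remain exponential in $L$. We have not addressed whether these games admit a pseudo-polynomial algorithm. It would also be interesting to know which other budgeted games have an analogue of Lemma 1.
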